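# GENERIC EXISTENCE THEOREMS FOR NON CONVEX SCALAR PROBLEMS: THE CRITICAL SMOOTHNESS OF THE LOAD

Claude

*Autonomous unpublished manuscript*

We minimize $\int_\Omega (f(\nabla u)-gu)\,dx$ among scalar functions with given boundary values. The integrand $f$ is lower semicontinuous, grows at least quadratically, and has a convex envelope with Lipschitz gradient. We find all $s\ge-1$ such that every problem of this class has a solution for a residual set of loads $g\in H^s(\Omega)$: they are $s<1$ in the plane and $s<0$ in dimension three or more. At the two critical exponents we exhibit open sets of loads without a solution.

## Introduction.

Let $\Omega\subset\mathbf R^n$ be a bounded Lipschitz domain, let $\bar u\in H^1(\Omega)$, and let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous. Given a load $g\in H^{-1}(\Omega)$, put

$$I_f(u;g)=\int_\Omega f(\nabla u)\,dx-\langle g,u-\bar u\rangle$$

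and consider the problem

$$Minimize\ \{I_f(u;g): u\in\bar u+H^1_0(\Omega)\}.\tag{1}$$

We assume that $f$ grows at least quadratically and that its convex envelope $f^{**}$ is finite with Lipschitz gradient. No convexity is required of $f$.

When $n=1$, Theorem 6 of Caligaris [1] gives a solution for every load. When $n\ge2$ this is false, and the natural question is whether the loads without a solution are exceptional. Abstract variational principles show that they form a meagre subset of $H^{-1}$. This tells us nothing about loads which are functions, because $L^2$ is itself meagre in $H^{-1}$.

We answer the question in the whole Sobolev scale. Let $s\ge-1$. The statement *"for all $\Omega,\bar u,f$ as above, problem (1) has a solution for a residual set of $g\in H^s(\Omega)$"* is true if and only if

$$s<1\quad\text{when } n=2,\qquad\qquad s<0\quad\text{when } n\ge3.$$

In the plane the solution also exists, and is unique, for a residual set of continuous loads. For radial integrands the existence result of the plane holds in every dimension.

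The two exponents have a geometric origin. Where $f^{**}<f$, a minimizer of the convexified problem can be perturbed by thin layers, whose normal is prescribed by the graph of $f^{**}$. In the plane we prove that, for a dense set of loads, these normals can be integrated, although they are a priori only measurable. In space they may define a contact structure, and this obstruction survives every small perturbation of the load in $L^2$.

We treat first the simpler case of rough loads, together with the example that limits it. We then turn to Hölder loads.

## Some Notations and Preliminaries.

From now on $n\ge2$. The norm of $L^2$ is $\|\cdot\|$, and $H^s(\Omega)$ is the space of restrictions of elements of $H^s(\mathbf R^n)$. A load is *smooth* if it belongs to $C^\infty(\bar\Omega)$. A property holds for *generic* $g$ if it holds on a dense $G_\delta$ set. We write $\Delta_hv=v(\cdot+h)-v$. The standard mollifier is $\rho$, and $\rho_L=L^{-n}\rho(\cdot/L)$. Thus $\rho$ is even, it is positive exactly on the open unit ball, and $\int|\nabla\rho|^2/\rho<\infty$.

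We put $F=f^{**}$. Our hypotheses are a quadratic growth condition and a smoothness condition on the envelope:

$$(Q.G.C.)\qquad f(\xi)\ge c|\xi|^2-C\quad\text{for some } c,C>0,$$

$$(S.C.^{**})\qquad F\text{ is finite and differentiable, and }\nabla F\text{ is }\Lambda\text{-Lipschitz}.$$

The second condition means that $f^*$ is strongly convex. Under (Q.G.C.) it holds for every semiconcave $f$, since such an $f$ is an infimum of paraboloids of fixed opening. In particular it holds for the minimum of finitely many functions with bounded second derivatives.

A minimizer $u$ of $I_F(\cdot\,;g)$ in $\bar u+H^1_0$ is called a *relaxed minimizer*. Relaxed minimizers form a non-empty, convex, weakly compact set. We denote by $u_g$ the one with least $\|\nabla u\|$. The *stress* $\tau=\nabla F(\nabla u)$ satisfies $-\operatorname{div}\tau=g$. If

$$B(\xi,p)=F(\xi)+F^*(p)-\xi\cdot p,$$

then $B(\nabla u,\tau)=0$ and

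$$I_F(u+\psi;g)-I_F(u;g)=\int_\Omega B(\nabla u+\nabla\psi,\tau)\,dx\qquad\forall\psi\in H_0^1.\tag{2}$$

The function $B(\cdot,p)$ is convex and non-negative, and its gradient is $\Lambda$-Lipschitz. Hence

$$|\nabla F(\xi)-p|^2\le2\Lambda B(\xi,p),\qquad B(\xi+\xi',p)\le2B(\xi,p)+\Lambda|\xi'|^2.\tag{3}$$

We say that a vector $z$ is *flat at* $\xi$ if $F$ is affine on the segment $[\xi-z,\xi+z]$. Then $B(\cdot,p)$ is affine and non-negative on the segment, so that

$$B(\xi+tz,p)\le2B(\xi,p)\qquad\forall p\in\mathbf R^n,\ |t|\le1.\tag{4}$$

Taking $p=\nabla F(\xi)$ we see that $\nabla F$ is constant on the segment.

The contact set $K=\{f=F\}$ is closed. We put

$$\delta(\xi)=\tfrac1n\min\{1,\operatorname{dist}(\xi,K)\}.$$

A relaxed minimizer with $\delta(\nabla u)=0$ a.e. solves (1). In the examples we use the converse. If $f$ is continuous with quadratic growth, then $\inf I_f=\min I_F$ ([2], Chapter X). So every solution of (1) is then a relaxed minimizer with $\nabla u\in K$ a.e.

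**LEMMA 1.** *At every $\xi$ there is a flat vector of length $\delta(\xi)$.*

*Proof.* Since $f$ is lower semicontinuous and superlinear, $(\xi,F(\xi))$ is a convex combination $\sum t_i(\xi_i,f(\xi_i))$ of at most $n+1$ points, with $t_i>0$ ([2], Chapter IX; see also Theorem 4 in [1]). Then $\xi_i\in K$, and $F$ is affine on the convex hull of the $\xi_i$. One weight, say $t_0$, is at least $1/(n+1)$. Both points $\xi\pm(\xi_0-\xi)/n$ therefore lie in this hull. ■

**LEMMA 2.** *Let $u$ be a relaxed minimizer for $g\in L^2$, let $\zeta\in C_c^\infty(\Omega)$, and put $e_h=\Delta_h\tau\cdot\Delta_h\nabla u$ for small $h$. Then $|\Delta_h\tau|^2\le\Lambda e_h$ and*

$$\int\zeta^2e_h=\int\zeta^2\Delta_hg\,\Delta_hu-\int\Delta_hu\,\Delta_h\tau\cdot\nabla(\zeta^2),\tag{5}$$

$$\int\zeta^2e_h\le2\int\zeta^2\Delta_hg\,\Delta_hu+4\Lambda\int|\nabla\zeta|^2|\Delta_hu|^2.\tag{6}$$

*If $g$ is smooth, then $\tau\in H^1_{loc}$, and for every compact $A\subset\Omega$*

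$$\int_AB(\nabla u(x+h),\tau(x))\,dx=O(|h|^2).\tag{7}$$

*Proof.* We have

$$e_h(x)=B(\nabla u(x+h),\tau(x))+B(\nabla u(x),\tau(x+h)),$$

so (3) gives the first inequality. Testing $-\operatorname{div}\Delta_h\tau=\Delta_hg$ with $\zeta^2\Delta_hu$ gives (5), and Young's inequality gives (6). For smooth $g$ the right side of (6) is $O(|h|^2)$. ■

For a smooth load we shall use the functions

$$w_L=u*\rho_L,\qquad E_L(x)=\int\rho_L(h)\,B(\nabla u(x+h),\tau(x))\,dh.$$

By Jensen's inequality $B(\nabla w_L,\tau)\le E_L$. By (7), $\int_AE_L=O(L^2)$ on compact sets. Given $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, let $u_L=u+\zeta(w_L-u)$. Its gradient differs from $(1-\zeta)\nabla u+\zeta\nabla w_L$ by $O(L)$ in $L^2$. So convexity and (3) give

$$u_L\to u\ \text{ in }H^1,\qquad\int_\Omega B(\nabla u_L,\tau)=O(L^2).\tag{8}$$

Let $U\subset\Omega$ be open and let $\kappa,c_0>0$. We say that a relaxed minimizer $u$ *oscillates on $U$ with order $\kappa$ and constant $c_0$* if, for all small $\ell>0$, there are $\psi_\ell\in H^1_0(\Omega)$ and fields $Z_\ell$ on $\mathbf R^n$ with $|Z_\ell|\le1_\Omega$ such that, as $\ell\to0$:

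- (a) $\int_\Omega B(\nabla u+\nabla\psi_\ell,\tau)=O(\ell^\kappa)$;
- (b) $\|\nabla\psi_\ell-Z_\ell\|\to0$, and $\|\Delta_{h_\ell}Z_\ell\|\to0$ whenever $|h_\ell|/\ell\to0$;
- (c) $\liminf\|Z_\ell\|\ge c_0\|\delta(\nabla u)\|_{L^2(U)}$.

The constant in (a) may depend on $u$ in any way.

A *space of loads* is a separable Banach space $\mathcal X$, continuously embedded in $H^{-1}(\Omega)$, which contains the smooth loads as a dense subspace. Both existence theorems will follow from the next lemma.

**LEMMA 3.** *Let $\mathcal X$ be a space of loads, and let $0\le\gamma<\kappa$ and $c_0>0$. Suppose that*

$$\|\operatorname{div}(Z*\rho_r)\|_{\mathcal X}\le Cr^{-\gamma}\qquad\text{whenever }|Z|\le1_\Omega,\ 0<r<1.\tag{9}$$

*Suppose also that, for every $\varepsilon>0$, there is a dense set of $g\in\mathcal X$ for which $u_g$ oscillates with order $\kappa$ and constant $c_0$ on some $U$ with $|\Omega\setminus U|<\varepsilon$. Then (1) has exactly one solution for generic $g\in\mathcal X$.*

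*Proof.* If $g_j\to g$, the $u_{g_j}$ are bounded in $H^1$, and their weak limit points are relaxed minimizers for $g$. So $g\mapsto\|\nabla u_g\|$ is lower semicontinuous, and by Baire's theorem it is continuous at a generic point $g_0$.

At such a point, every weak limit of $u_g$ as $g\to g_0$ has least norm, and so equals $u_{g_0}$. The norms converge too. Hence $\nabla u_g\to\nabla u_{g_0}$ strongly.

Fix $\varepsilon>0$ and an open neighbourhood $V$ of $g_0$ on which $\|\nabla u_g-\nabla u_{g_0}\|<\varepsilon$. Take $g\in V$ and $U$ as in the hypothesis, and write $u=u_g$. Choose $a>1$ and $b$ with $a\gamma<b<\kappa$, and put

$$W_\ell=Z_\ell*\rho_{\ell^a},\qquad g_\ell=g-\ell^b\operatorname{div}W_\ell.$$

By (9), $g_\ell\in V$ for small $\ell$. We compare $u_{g_\ell}$ with $u+\psi_\ell$ in the functional $I_F(\cdot\,;g_\ell)$. By (2) and (a),

$$\int W_\ell\cdot\nabla\psi_\ell\le\int_\Omega W_\ell\cdot\nabla(u_{g_\ell}-u)+O(\ell^{\kappa-b}).$$

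By (b), both $W_\ell-Z_\ell$ and $\nabla\psi_\ell-Z_\ell$ tend to zero in $L^2$. Thus

$$\|Z_\ell\|^2\le2\varepsilon\|Z_\ell\|+o(1).$$

Since $\delta$ is $1$-Lipschitz and bounded by $1$, (c) gives

$$\|\delta(\nabla u_{g_0})\|\le2\varepsilon/c_0+\varepsilon+\sqrt\varepsilon.$$

As $\varepsilon$ is arbitrary, $u_{g_0}$ solves (1), and $\min I_f=\min I_F$ at $g_0$.

Finally, $g\mapsto-\min I_F(\cdot\,;g)$ is convex and continuous on $\mathcal X$, and each relaxed minimizer $u$ provides the subgradient $u-\bar u$. By Mazur's theorem [4], a continuous convex function on a separable Banach space is Gateaux differentiable at a generic point. At such a point the relaxed minimizer is unique. ■

## Non convex problems with rough loads.

In any dimension we can use plane layers of thickness $\ell$ and width $\sqrt\ell$.

**THEOREM 4.** *Let $f$ satisfy (Q.G.C.) and $(S.C.^{**})$, and let $-1\le s<0$. Then (1) has exactly one solution for generic $g\in H^s(\Omega)$.*

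*Proof.* Condition (9) holds with $\gamma=1+s<1$. It is enough to show that, for smooth $g$, every relaxed minimizer $u$ oscillates on $\Omega$ with order $1$ and a constant depending only on $n$.

Choose a compact $A\subset\Omega$ which carries at least half of $\int\delta(\nabla u)^2$, and let $\zeta=1$ near $A$ in (8). Put $L=\sqrt\ell$. Let $Q$ run over those cubes which meet $A$, in a grid of cubes of diameter $L/2$. Let $\xi_Q$ be the mean of $\nabla u$ on $Q$, and let $z_Q$ be flat at $\xi_Q$ with $|z_Q|=\delta(\xi_Q)$.

There is $k=k(n)\in(0,1)$ such that $\rho_L(y-x)\ge k/|Q|$ for $x,y\in Q$. For $x\in Q$ and $|t|\le1$ we therefore have the convex combination

$$\nabla w_L(x)+ktz_Q=k(\xi_Q+tz_Q)+\int\Big(\rho_L(y-x)-\frac{k1_Q(y)}{|Q|}\Big)\nabla u(y)\,dy.$$

Jensen's inequality and (4) give

$$B(\nabla w_L(x)+ktz_Q,\tau(x))\le2E_L(x).\tag{10}$$

Let $\eta_Q\in C_c^\infty(Q)$ be rescaled copies of one non-zero function with values in $[0,1]$. Define

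$$\psi_\ell=u_L-u+k\ell\sum_Q\eta_Q\sin\Big(\frac{z_Q\cdot x}\ell+\omega\Big),\qquad Z_\ell=k\sum_Q\eta_Qz_Q\cos\Big(\frac{z_Q\cdot x}\ell+\omega\Big).$$

Here and in the later constructions, $\omega\in\{0,\pi/2\}$ is chosen so that $\|Z_\ell\|$ is largest.

We have $\nabla u+\nabla\psi_\ell=\nabla u_L+Z_\ell+O(\ell/L)$. By (3), (8) and (10), the integral in (a) is $O(L^2+\ell^2/L^2)=O(\ell)$.

Condition (b) holds because $u_L\to u$ and $Z_\ell$ is $C/\ell$-Lipschitz.

Finally $\|Z_\ell\|^2\ge c(n)\sum|Q|\,\delta(\xi_Q)^2$. The step functions with values $\xi_Q$ converge to $\nabla u$ in $L^2(A)$, and (c) follows. ■

The section ends with the proof that Theorem 4 cannot be extended to $s=0$ when $n\ge3$. Two quadratic wells with slightly different moduli are enough.

**THEOREM 5.** *Let $n\ge3$, $0<a<1$, $\bar u=0$, and $f=\min\{f_+,f_-\}$, where*

$$f_\pm(\xi)=\frac{\xi_1^2}{2(1\pm a)}+\frac{(\xi_3\mp1)^2}2+\frac12\sum_{i\ne1,3}\xi_i^2.$$

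*For every $\Omega$ there is a non-empty open set of loads in $L^2(\Omega)$ for which (1) has no solution.*

*Proof.* We have $f^*(p)=\frac12|p|^2+|q(p)|$, where $q(p)=p_3+\frac a2p_1^2$. Both hypotheses on $f$ hold, and $\nabla F(\xi)=\xi$ whenever $q(\xi)=0$.

If $\xi\in K$, one of $f_\pm$ touches $F$ at $\xi$. Hence, with $p=\nabla F(\xi)$,

$$\xi-p=\lambda\,(ap_1,0,1,0,\dots,0),\qquad\lambda=\pm1.\tag{11}$$

Take a ball $D$ with $\bar D\subset\Omega$, and $u_0\in C_c^\infty(\Omega)$ such that

$$u_0=x_1x_2-\tfrac a2x_2^2x_3\quad\text{on }D.$$

Put $\tau^0=\nabla F(\nabla u_0)$ and $g_0=-\operatorname{div}\tau^0\in L^\infty$. On $D$ we have $q(\nabla u_0)=0$, so that $\tau^0=\nabla u_0$ and $\partial_2\tau^0_1=1$.

Suppose that $g_j\to g_0$ in $L^2$ and that (1) has solutions $u_j$, with stresses $\tau^j$. The $u_j$ are bounded in $H^1_0$, and we extend them by zero. By (3),

$$\|\tau^j-\tau^0\|^2\le\Lambda\langle g_j-g_0,u_j-u_0\rangle\to0.$$

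*Step 1: $\tau^j\to\tau^0$ in $H^{1/2}(D)$.* Let $\zeta=1$ on $D$ and $G_j=\zeta^2g_j$. By (6), uniformly in $j$,

$$\int_D|\Delta_h\tau^j|^2\le2\Lambda\int\Delta_hG_j\,\Delta_hu_j+C|h|^2.$$

For $k\in\mathbf R^n$ we have

$$\int_{|h|<r}|e^{ih\cdot k}-1|^2\,|h|^{-n-1}dh\le C|k|\min\{1,r|k|\}.$$

So Plancherel's theorem gives

$$\int_{|h|<r}\int_D\frac{|\Delta_h\tau^j|^2}{|h|^{n+1}}\,dx\,dh\le C\big\|\min\{1,r|k|\}\,\hat G_j\big\|\,\|\nabla u_j\|+Cr.$$

The $G_j$ converge in $L^2$, so the right side tends to $0$ with $r$, uniformly in $j$. Together with the convergence of $\tau^j$ in $L^2$, this proves the claim.

*Step 2: $\partial_2\tau^j\in L^2(D)$.* We drop the index $j$. By (11), $\partial_2u=\tau_2$. For $h=te_2$ this gives

$$\int\zeta^2\Delta_hg\,\Delta_hu=\int g\,\Delta_{-h}(\zeta^2\Delta_hu)\le|t|\,\|g\|\,\|\partial_2(\zeta^2\Delta_hu)\|\le C|t|\,(\|\zeta\Delta_h\tau\|+|t|).$$

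Then (6) yields $\|\zeta\Delta_h\tau\|\le C|t|$.

*Step 3: the contradiction.* Put $z=\nabla u-\tau$, and let $D_t=t^{-1}\Delta_{te_2}$. By (11), $z_1=a\lambda\tau_1$ and $z_3=\lambda$, with $\lambda^2=1$ a.e. By Step 2, as $t\to0$,

$$z_3D_tz_1-z_1D_tz_3=a\,\lambda\,\lambda(\cdot+te_2)\,D_t\tau_1\ \longrightarrow\ a\,\partial_2\tau_1\quad\text{in }L^1_{loc}(D).\tag{12}$$

We now estimate the left side in another way. Let $\sigma=\tau-\tau^0$. On $D$ we have $z=\nabla(u-u_0)-\sigma$ and $z_2=0$. Therefore, as distributions,

$$\partial_1z_3-\partial_3z_1=\partial_3\sigma_1-\partial_1\sigma_3,\qquad\partial_2z_i=\partial_i\sigma_2-\partial_2\sigma_i.\tag{13}$$

Let $\sigma^t=\int_0^1\sigma(\cdot+\vartheta te_2)\,d\vartheta$. Then $\sigma_2^t=D_t(u-u_0)$ is in $H^1$, $\partial_2\sigma^t=D_t\sigma$ is locally in $L^2$, and

$$D_tz_i=\partial_i\sigma^t_2-\partial_2\sigma_i^t.$$

Fix $\eta\in C_c^\infty(D)$ with $\int\eta=1$. Insert the last formula in $\int\eta\,(z_3D_tz_1-z_1D_tz_3)$ and integrate by parts. The terms containing $\nabla\eta$ are bounded by $C\|z\|\|\sigma\|$. The remaining terms are

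$$-\langle\partial_1z_3-\partial_3z_1,\eta\sigma_2^t\rangle+\langle\partial_2z_3,\eta\sigma_1^t\rangle-\langle\partial_2z_1,\eta\sigma_3^t\rangle.$$

By (13) and the duality between $H^{-1/2}$ and $H^{1/2}$, they are bounded by $C\|\sigma\|^2_{H^{1/2}(D)}$, uniformly for small $t$. Thus (12) gives

$$a\Big|\int\eta\,\partial_2\tau_1^j\Big|\le C\|\tau^j-\tau^0\|+C\|\tau^j-\tau^0\|^2_{H^{1/2}(D)}.$$

As $j\to\infty$, the left side tends to $a$ and the right side to $0$. Hence a whole neighbourhood of $g_0$ consists of loads without a solution. ■

For $s\ge0$, the space $H^s$ is dense and continuously embedded in $L^2$. So it too contains a non-empty open set of loads without a solution.

## Non convex problems with Hölder loads.

To reach order $2$ we need curved layers whose width does not tend to zero. In the plane they are supplied by the following lemma, which is the main point of the paper.

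**LEMMA 6.** *Let $n=2$, let $g$ be smooth and equal to a non-zero constant on an open set $U\subset\Omega$, and let $u$ be a relaxed minimizer. There are countably many open sets $V_i\subset U$ and Lipschitz functions $\theta_i$ on $\mathbf R^2$, with $|\nabla\theta_i|\le1$, such that:*

- *$\nabla\theta_i(x)$ is flat at $\nabla u(x)$ for a.e. $x\in V_i$;*
- *the sets $\{x\in V_i:|\nabla\theta_i(x)|\ge\delta(\nabla u(x))/4\}$ cover almost all of $U$.*

*Proof.* The choice $\theta=0$ covers the points where $\delta(\nabla u)=0$. We fix a Borel representative of $\nabla u$, and on $U$ we put $T=-\tau/g$. Then $T\in H^1_{loc}(U)$ and $\operatorname{div}T=1$.

By the Lipschitz approximation of Sobolev functions, almost all of $U$ is covered by Borel sets $A_M$, $M=1,2,\dots$, such that $T$ is $M$-Lipschitz on $A_M$. It is enough to cover one $A_M$.

*Step 1: local form of $F$.* Let $z$ be flat at $\xi$, and put $p=\nabla F(\xi)$, $p'=\nabla F(\xi')$. The monotonicity of $\nabla F$ at the points $\xi\pm z$ and $\xi'$ gives

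$$|(p-p')\cdot z|\le(p-p')\cdot(\xi-\xi')\le|p-p'|\,|\xi-\xi'|.\tag{14}$$

The convex set $\{\nabla F=p\}$ has interior points for at most countably many $p$. Each set $\{x\in U:\tau(x)=p\}$ is null, because $DT=0$ a.e. on it while $\operatorname{div}T=1$. So we only have to consider values $\xi$ of $\nabla u$ such that $\delta(\xi)>0$ and all flat vectors at $\xi$ lie on one line.

Fix such a $\xi$, rotate the coordinates so that this line is $\mathbf Re_1$, and put $c=\frac34\delta(\xi)$. On a small open disc $D$ centred at $\xi$ we have $c\le\delta\le2c$. By Lemma 1, every point of $D$ has a flat vector of length $c$. Flatness is a closed condition, so these vectors approach $\pm ce_1$ as $D$ shrinks.

By (14), if $D$ is small enough, the map $-\nabla F/g$ sends $D$ into a graph

$$\{p_1=\Phi(p_2)\},\qquad\Phi:\mathbf R\to\mathbf R,\qquad\operatorname{Lip}\Phi\le\frac1{10M}.$$

Countably many such discs cover the values under consideration. We fix one of them, with its coordinates, and put $S=\{x\in U:\nabla u(x)\in D\}$.

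Let $\chi\in C^1(\mathbf R^2)$ be positive on $D$ and zero elsewhere. Let $\zeta\in C_c^\infty(U)$, and put $\varphi=\zeta\,\chi(\nabla u)$. Countably many $\zeta$ exhaust $U$. So it is enough to cover $A_M\cap\{\varphi\ne0\}$.

*Step 2: two first integrals.* Put

$$X=x_1-T_1,\qquad Y=x_2-T_2,\qquad b=\partial_2T.$$

From $\operatorname{div}T=1$ alone we obtain

$$\operatorname{div}b=0,\qquad\nabla X=(b_2,-b_1),\qquad b\cdot\nabla X=0,\qquad b\cdot\nabla Y=\det DT.\tag{15}$$

Let $x\in S$ be a point where $T$ is approximately differentiable and $\nabla u$ is approximately continuous. Let $z$ be a flat vector of length $c$ at $\nabla u(x)$. By (14), $z\cdot\partial_iT(x)=0$ for $i=1,2$. Consequently

$$\det DT=0\quad\text{and}\quad\nabla X\text{ is a multiple of }z,\qquad\text{a.e. on }S.\tag{16}$$

Moreover $x_1=X+\Phi(x_2-Y)$ on $S$. So the map $\Pi=(X,Y,x_2)$ is injective on $S$.

Let $\nu$ be the image under $\Pi$ of the signed measure $\varphi\,\partial_1X\,dx$. We claim that

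$$\partial_3\nu\ \text{ is a finite measure on }\mathbf R^3.\tag{17}$$

Denote convolution with $\rho_L$ by a superscript $L$. The identities (15) also hold for $T^L,X^L,Y^L,b^L$. The derivatives of $\rho_L$ have mean zero, so the terms $F$ and $F^*$ in $B$ contribute nothing to the following integral:

$$b^L\cdot\nabla\partial_kw_L(x)=\frac1g\iint\partial_2\rho_L(x-y)\,\partial_k\rho_L(x-y')\,B(\nabla u(y'),\tau(y))\,dy\,dy'.$$

By (7), these functions are bounded in $L^1(\operatorname{supp}\zeta)$, uniformly in $L$. So is $b^L\cdot\nabla[\zeta\chi(\nabla w_L)]$.

For $G\in C_c^1(\mathbf R^3)$ we have

$$\int b^L\cdot\nabla\big[\zeta\chi(\nabla w_L)\,G(X^L,Y^L,x_2)\big]=0.$$

By (15), it follows that

$$\Big|\int\zeta\chi(\nabla w_L)\big(\partial_2G\,\det DT^L+\partial_3G\,\partial_1X^L\big)\Big|\le C\sup|G|,$$

where the derivatives of $G$ are evaluated at $(X^L,Y^L,x_2)$. Now let $L\to0$. Since $T^L\to T$ in $H^1_{loc}$, the determinants converge in $L^1_{loc}$, and by (16) the first term disappears. What remains is $|\int\partial_3G\,d\nu|\le C\sup|G|$, which is (17).

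Let $\mu$ be the projection of $|\partial_3\nu|$ on the first two coordinates. Disintegrate $\partial_3\nu$ with respect to $\mu$ and integrate in the third variable $t$. Since $\nu$ vanishes for large $|t|$, we find

$$\nu=\beta(q,t)\,\mu(dq)\,dt,\qquad\int\operatorname{Var}\beta(q,\cdot)\,\mu(dq)<\infty.\tag{18}$$

In particular, (17) remains true for the restriction of $\nu$ to $\Gamma\times\mathbf R$, for every Borel set $\Gamma\subset\mathbf R^2$.

*Step 3: $Y$ is piecewise a function of $X$.* Call *admissible* a graph $\{(s,H(s)):s\in\mathbf R\}$ with $\operatorname{Lip}H\le2M$. Let $R$ be a countable union of admissible graphs with the largest possible $\mu$-measure. Then $\mu(\Gamma\setminus R)=0$ for every admissible $\Gamma$.

If $x,x'\in S\cap A_M$ lie on the same horizontal line, then

$$|Y(x)-Y(x')|\le M|x-x'|,\qquad|X(x)-X(x')|\ge\tfrac9{10}|x-x'|.$$

So every slice $t=const$ of the Borel set $\Pi(S\cap A_M)$ lies on an admissible graph. Also $\partial_1X\neq0$ a.e. on $S\cap A_M$.

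By (18) and Fubini's theorem, $\Pi(S\cap A_M)\setminus(R\times\mathbf R)$ is $|\nu|$-null. Since $\Pi$ is injective on $S$, $|\nu|$ is the image of $|\varphi\,\partial_1X|\,dx$. We conclude that $(X,Y)\in R$ a.e. on $A_M\cap\{\varphi\ne0\}$.

It is therefore enough to fix one admissible $H$ and to cover $S_H\cap\{\varphi\ne0\}$, where

$$S_H=\{x\in S:Y=H(X)\}.$$

*Step 4: construction of $\theta$.* Put

$$P(s,t)=\big(s+\Phi(t-H(s)),\,t\big).$$

Since $\operatorname{Lip}\Phi\cdot\operatorname{Lip}H\le1/5$, the map $P$ is a bi-Lipschitz homeomorphism of the plane. Write $P^{-1}=(\tilde X,x_2)$. Almost everywhere we have $\partial_1\tilde X\ge5/6$ and $|\nabla\tilde X|\le3/2$. On $S_H$ we have $\tilde X=X$, and so $\nabla\tilde X=\nabla X$ a.e. there.

Restrict $\nu$ to $(\text{graph of }H)\times\mathbf R$, and use $(s,t)$ as coordinates on this set. The Jacobian of $P^{-1}$ is $\partial_1\tilde X$. Hence the restricted measure has density

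$$\varphi_H=(\varphi1_{S_H})\circ P$$

with respect to $ds\,dt$. The $t$-derivative of $\varphi_H$ is a finite measure. So, for a.e. $s$, the function $\varphi_H(s,\cdot)$ agrees a.e. with a function of bounded variation.

For an open interval $J$ with rational ends, let

$$N_J=\{s:\varphi_H(s,t)\ne0\text{ for a.e. }t\in J\}.$$

A function of bounded variation is continuous outside a countable set. So the sets $N_J\times J$ cover almost all of $\{\varphi_H\ne0\}$. Define

$$V=U\cap(\mathbf R\times J),\qquad\theta(x)=\frac{2c}3\int_0^{\tilde X(x)}1_{N_J}(s)\,ds.$$

Then $\nabla\theta=\frac{2c}3\,1_{N_J}(\tilde X)\nabla\tilde X$ a.e. In $V$, this vector vanishes outside $P(N_J\times J)$.

Almost every point of $P(N_J\times J)$ lies in $S_H$. There $\frac59c\le|\nabla\theta|\le c$, and by (16) $\nabla\theta$ is a multiple of a flat vector of length $c$. So $\nabla\theta$ is flat at $\nabla u$ a.e. in $V$.

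The sets $P(N_J\times J)$ cover almost all of $S_H\cap\{\varphi\ne0\}$. On them $\frac59c\ge\delta(\nabla u)/4$, and the proof is complete. ■

For radial integrands the layers can follow the level surfaces of a mollification of $u$, in any dimension.

**LEMMA 7.** *Let $f$ be a function of $|\xi|$, and let $g$ be smooth and nowhere zero on an open set $U\subset\Omega$. Then every relaxed minimizer oscillates on $U$ with order $2$ and constant $1/8$.*

*Proof.* Let $\mathcal O=\{\xi:\delta(\xi)>0,\ \nabla F(\xi)\ne0\}$. At $\xi\in\mathcal O$, the vector $\nabla F(\xi)$ is a positive multiple of $\xi$. So every flat vector at $\xi$ is radial, and by Lemma 1 $\delta(\xi)\xi/|\xi|$ is flat.

The set $U\cap\{\tau=0\}$ is null, because $\operatorname{div}\tau\neq0$ on $U$. Hence we can choose $\chi\in C_c^\infty(\mathcal O)$ and $\eta\in C_c^\infty(\Omega)$ such that

$$0\le\eta\le1,\qquad0\le\chi(\xi)|\xi|\le\tfrac12\delta(\xi),\qquad\|\eta\chi(\nabla u)\nabla u\|\ge\tfrac14\|\delta(\nabla u)\|_{L^2(U)}.$$

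Take $\zeta=1$ near $\operatorname{supp}\eta$ in (8). Let $L=M\ell$, with $M$ to be fixed, and put

$$\psi_\ell=u_L-u+\ell\eta\chi(\nabla w_L)\sin\Big(\frac{w_L}\ell+\omega\Big),\qquad Z_\ell=\eta\chi(\nabla u)\nabla u\,\cos\Big(\frac{w_L}\ell+\omega\Big).$$

Condition (c) follows from the choice of $\omega$. For (b), note that $\nabla w_L\to\nabla u$ and $LD^2w_L\to0$ in $L^2_{loc}$, while $\Delta_hw_L=O(|h|)$ in $L^2_{loc}$.

It remains to prove (a). Let $x\in\operatorname{supp}\eta$ be such that $\xi=\nabla w_L(x)\in\operatorname{supp}\chi$. Put $p=\nabla F(\xi)$, and let $\pi$ be the orthogonal projection on $\xi^\perp$. The number $|p|$ is bounded above and away from zero. Since $F$ is radial,

$$B(\xi',p)\ge|p||\xi'|-p\cdot\xi'\qquad\forall\xi'.$$

Using this for bounded $\xi'$, and (Q.G.C.) for large $\xi'$, we get

$$|\pi\xi'|^2\le CB(\xi',p),\qquad|\xi'|^2\le C(1+B(\xi',p)).$$

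Moreover

$$\int\rho_L(h)B(\nabla u(x+h),p)\,dh=E_L(x)-B(\xi,\tau(x))\le E_L(x).$$

Since $\int|\nabla\rho|^2/\rho<\infty$, the Cauchy–Schwarz inequality gives

$$L|\pi D^2w_L(x)|\le C\sqrt{E_L(x)},\qquad L|D^2w_L(x)|\le C\big(1+\sqrt{E_L(x)}\big),$$

with $C$ independent of $M$. Thus $\ell D^2w_L(x)\nabla\chi(\xi)$ is the sum of a multiple of $\xi$ of length at most $C/M$ and a vector of length $O(\sqrt{E_L(x)})$.

Fix $M$ so that $C/M\le\delta/2$ on $\operatorname{supp}\chi$. Then, on $\operatorname{supp}\eta$,

$$\nabla u+\nabla\psi_\ell=\nabla w_L+z+O(\sqrt{E_L}+\ell),$$

where $z$ is flat at $\nabla w_L$. Now (3), (4) and (8) give (a) with $\kappa=2$. ■

We can now prove the second existence theorem.

**THEOREM 8.** *Let $f$ satisfy (Q.G.C.) and $(S.C.^{**})$, and suppose that $n=2$ or that $f$ is radial. Let $\mathcal X$ be a space of loads in which $C^{0,\alpha}(\bar\Omega)$ is continuously embedded, for some $0<\alpha<1$. Then (1) has exactly one solution for generic $g\in\mathcal X$.*

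*This applies to $H^s(\Omega)$ for $-1\le s<1$, to $L^r(\Omega)$ for $2\le r<\infty$, and to $C(\bar\Omega)$.*

*Proof.* Condition (9) holds with $\gamma=1+\alpha<2$.

Let $g_1\in C_c^\infty(\mathbf R^n)$ and $\varepsilon'>0$. Take a smooth function $\vartheta$ on $\mathbf R$ with $\vartheta(t+1)=\vartheta(t)+1$ which is constant on $[\varepsilon',1]$. Put

$$g^r(x)=g_1\big(r\vartheta(x_1/r),\dots,r\vartheta(x_n/r)\big).$$

As $r\to0$, these functions converge uniformly to $g_1$, and their Lipschitz constants stay bounded. So they converge in $C^{0,\alpha}$, and hence in $\mathcal X$. They are locally constant on a union of cubes which fills the fraction $(1-\varepsilon')^n$ of space. Adding an arbitrarily small constant makes their values non-zero on the finitely many cubes which meet $\Omega$.

Thus, for every $\varepsilon>0$, there is a dense set of smooth loads which are locally constant and non-zero on an open set $U\subset\Omega$ with $|\Omega\setminus U|<\varepsilon$. If $f$ is radial, Lemmas 7 and 3 conclude the proof.

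If $n=2$, apply Lemma 6 on each component of $U$. By the theorems of Lebesgue and Vitali we find finitely many disjoint discs $D_k$, each contained in some $V_{i(k)}$, and cut-off functions $\eta_k\in C_c^\infty(D_k)$ with values in $[0,1]$, such that

$$\sum_k\int\eta_k^2|\nabla\theta_{i(k)}|^2\ge\frac1{32}\int_U\delta(\nabla u)^2.$$

Put

$$\psi_\ell=\ell\sum_k\eta_k\sin\Big(\frac{\theta_{i(k)}}\ell+\omega\Big),\qquad Z_\ell=\sum_k\eta_k\nabla\theta_{i(k)}\cos\Big(\frac{\theta_{i(k)}}\ell+\omega\Big).$$

The vector $Z_\ell$ is flat at $\nabla u$, so $B(\nabla u+Z_\ell,\tau)=0$. Since $|\nabla\psi_\ell-Z_\ell|\le C\ell$, (3) gives (a) with $\kappa=2$.

Each term of $Z_\ell$ is a fixed bounded field times a bounded $1/\ell$-Lipschitz function, which gives (b). Condition (c) holds with $c_0=1/8$. Lemma 3 applies again. ■

The restriction $s<1$ is necessary in the plane.

**THEOREM 9.** *Let $\Omega=(0,1)^2$, $\bar u=0$ and $f(\xi)=\frac12(|\xi_1|-1)^2+\frac12\xi_2^2$. If $\|g\|_{H^1}$ is small enough, (1) has no solution.*

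*Proof.* Here $F=\frac12(|\xi_1|-1)_+^2+\frac12\xi_2^2$ and $K=\{|\xi_1|\ge1\}$. Let $u$ be a relaxed minimizer. Where $\tau_1\ne0$ we have $\partial_1u=\tau_1+\operatorname{sgn}\tau_1$.

Test the equation with $u$, and use Poincaré's inequality on vertical segments. This gives

$$\int(|\tau_1|+\tau_1^2+|\partial_2u|^2)\le\|g\|\,\|\partial_2u\|,\qquad\text{whence}\qquad\int(|\tau_1|+\tau_1^2)\le\|g\|^2.$$

For $h=te_1$, formulas (5) and (6) remain valid with $\zeta=\zeta(x_1)\in C_c^\infty(0,1)$, because $\Delta_hu$ vanishes on the horizontal sides. By (6), $\zeta\,\partial_1\tau\in L^2$ for every such $\zeta$.

Fix $\zeta\not\equiv0$. We have

$$\int\zeta^2|\Delta_hu|^2\le\int\zeta^2|\partial_2\Delta_hu|^2\le\int\zeta^2e_h.$$

Dividing (5) by $t^2$ and letting $t\to0$, we get

$$\int\zeta^2|\partial_1u|^2\le\int\zeta^2\partial_1g\,\partial_1u-\int(\zeta^2)'\,\partial_1u\,\partial_1\tau_1.$$

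Almost everywhere $\partial_1u\,\partial_1\tau_1=\partial_1(|\tau_1|+\tau_1^2/2)$. After an integration by parts, the last term is bounded by $C\|g\|^2$.

Hence $\|\zeta\partial_1u\|\le C\|g\|_{H^1}$. For small $g$ this excludes $|\partial_1u|\ge1$ a.e. ■

Theorems 4, 5, 8 and 9 together prove the characterization stated in the Introduction. The existence part extends to faster growth.

**COROLLARY 10.** *Let $m>2$ and $\bar u\in W^{1,m}(\Omega)$. In place of (Q.G.C.) and $(S.C.^{**})$, suppose that:*

- *$c|\xi|^m-C\le F(\xi)\le C(1+|\xi|^m)$;*
- *$\nabla F$ is locally Lipschitz;*
- *relaxed minimizers with smooth loads are locally Lipschitz.*

*Then Theorems 4 and 8 hold for the problem posed in $\bar u+W_0^{1,m}(\Omega)$.*

*Proof.* Lemma 1, formulas (2) and (4), and Lemma 3 are unchanged, provided that $\psi_\ell\in W_0^{1,m}$. The inequalities (3) hold, for some $\Lambda$, when their arguments stay in a bounded set.

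All the other steps concern a smooth load and take place in compact subsets of $\Omega$. There $\nabla u$ and $\tau$ are bounded, and the $\psi_\ell$ which we constructed are uniformly Lipschitz. So (3) is used only for bounded arguments. ■

By [5], the third assumption holds if, outside a ball, $F$ is $C^2$ and the eigenvalues of $D^2F(\xi)$ are comparable with $|\xi|^{m-2}$. This covers the usual quartic double well $|\xi-e_1|^2|\xi+e_1|^2$.

## Some final considerations.

Problem (1) in several variables was studied by Marcellini [6] and by Mascolo and Schianchi [7]. For $g=0$, the conditions for existence were found by Cellina [8] and Friesecke [9] for affine data, and by Sychev [10] and Zagatti [11] for arbitrary data. Integrands depending on $x$ are treated in [5].

These existence results require $f^{**}$ to be affine on $n$-dimensional pieces of the set $\{f^{**}<f\}$. Theorems 4 and 8 need no such condition. They apply to the integrand of Theorem 9, which is the classical example of non-existence when $g=0$. In exchange, they give information on generic loads and not on a prescribed one.

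The closest earlier results are the generic minimization theorems of Asplund [12] and of Ekeland and Lebourg [13]. They allow perturbations in the whole dual of the energy space, which is the case $s=-1$. We know of no earlier theorem of generic existence for (1), for a general class of integrands, with $s>-1$. Nor do we know of one that separates the plane from higher dimensions.

The radial integrand

$$f(\xi)=\min\{a_1|\xi|^2+a_0,\ a_2|\xi|^2\},\qquad a_0>0,\quad0<a_1<a_2,$$

describes the optimal mixture of two conductors when one of them has a price. For the constant load, Murat and Tartar [14] and Casado-Díaz [15] showed that a non-trivial unmixed optimal design can exist only in very special domains. By Theorem 8, in every bounded Lipschitz domain an unmixed optimal design exists for a generic continuous load.

Several ideas used above come from elsewhere.

- Lemma 2 is the difference quotient estimate of Carstensen and Müller [3].
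- The use of points of continuity to exclude oscillations belongs to the Baire category method for differential inclusions; see Kirchheim [16]. Here it is applied to the loads.
- For the mixture problem in the plane with constant load, it is known that the layers of a regular solution follow circular arcs; see [17]. Lemma 6 obtains such layers for every integrand of our class, with no regularity assumption on $u$.
- Disintegration along the curves of a plane divergence-free field, which is behind Step 2 of Lemma 6, is used by Alberti, Bianchini and Crippa [18].
- Formula (12) is a weak form of the Frobenius expression $z\cdot\operatorname{curl}z$, for which $H^{1/2}$ is the familiar natural space.

We have not treated vector-valued $u$, integrands depending on $x$, or envelopes with corners. We do not claim that $s=1$ is critical within the radial class.

## REFERENCES

[1] Caligaris O., *Existence theorems for completely non convex problems,* Le Matematiche (received 1988).

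[2] Ekeland I., Temam R., *Convex Analysis and Variational Problems,* North-Holland, Amsterdam (1976).

[3] Carstensen C., Müller S., *Local stress regularity in scalar nonconvex variational problems,* SIAM J. Math. Anal., **34** (2002) 495-509.

[4] Phelps R.R., *Convex Functions, Monotone Operators and Differentiability,* Lecture Notes in Mathematics 1364, Springer, Berlin (1993).

[5] Fonseca I., Fusco N., Marcellini P., *An existence result for a nonconvex variational problem via regularity,* ESAIM Control Optim. Calc. Var., **7** (2002) 69-95.

[6] Marcellini P., *A relation between existence of minima for non convex integrals and uniqueness for non strictly convex integrals of the calculus of variations,* Mathematical Theories of Optimization, Lecture Notes in Mathematics, Springer (1983) 216-232.

[7] Mascolo E., Schianchi R., *Existence theorems for non convex problems,* J. Math. Pures Appl., **62** (1983) 349-359.

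[8] Cellina A., *On minima of a functional of the gradient: necessary conditions* and *sufficient conditions,* Nonlinear Anal., **20** (1993) 337-341 and 343-347.

[9] Friesecke G., *A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems,* Proc. Roy. Soc. Edinburgh A, **124** (1994) 437-471.

[10] Sychev M.A., *Characterization of homogeneous scalar variational problems solvable for all boundary data,* Proc. Roy. Soc. Edinburgh A, **130** (2000) 611-631.

[11] Zagatti S., *Minimization of functionals of the gradient by Baire's theorem,* SIAM J. Control Optim., **38** (2000) 384-399.

[12] Asplund E., *Fréchet differentiability of convex functions,* Acta Math., **121** (1968) 31-47.

[13] Ekeland I., Lebourg G., *Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces,* Trans. Amer. Math. Soc., **224** (1976) 193-216.

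[14] Murat F., Tartar L., *Calcul des variations et homogénéisation,* Les méthodes de l'homogénéisation: théorie et applications en physique, Eyrolles, Paris (1985) 319-369.

[15] Casado-Díaz J., *Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems,* SIAM J. Control Optim., **53** (2015) 2319-2349.

[16] Kirchheim B., *Rigidity and Geometry of Microstructures,* Lecture Notes 16, Max Planck Institute for Mathematics in the Sciences, Leipzig (2003).

[17] Kawohl B., Stará J., Wittum G., *Analysis and numerical studies of a problem of shape design,* Arch. Rational Mech. Anal., **114** (1991) 349-363.

[18] Alberti G., Bianchini S., Crippa G., *A uniqueness result for the continuity equation in two dimensions,* J. Eur. Math. Soc., **16** (2014) 201-234.
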